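# Three-User Gaussian Cognitive Interference Channel: How Far the Conditions at the Cognitive Receiver Can Be Relaxed

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the real Gaussian Cognitive Interference Channel (C-IFC) with two primary users and a cognitive user who knows both primary messages. Mirmohseni, Akhbari and Aref found its capacity region under conditions that let every receiver decode every message. We keep their conditions at the primary receivers, with strictly strong cognitive interference, and ask for which gains into the cognitive receiver their formula remains the capacity region. First, dirty paper and lattice schemes give sufficient conditions. Next, converses valid for arbitrary codes give necessary conditions that couple the two primary users. For positive gains, fixed power ratios and sufficiently large powers, with the primary cross gains growing as the retained conditions require, this settles the question except on one hypersurface. An explicit subclass is settled at all powers. The formula can fail even when both two-user subchannels attain the corresponding two-user formula. Finally, the original joint decoding condition at the cognitive receiver can be replaced by a unit margin in the pairwise conditions, but it cannot simply be deleted.

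## I. Introduction

An overlay cognitive radio shares a band with primary users and uses its knowledge of their messages to offset the interference that it creates [1]. The basic model is the two-user C-IFC of [2]. When the cognitive transmitter causes strong interference, a simple outer bound is available, and two schemes are known to reach it. The cognitive receiver can decode the primary message [3]. Alternatively, the cognitive transmitter can precode against that message while the primary receiver exploits the precoding codebook [4]. Different boundary points may use different schemes [5]. For some other gains, broadcast arguments improve the outer bound [6].

With two primary users, the cognitive receiver faces a sum of two interfering signals. Mirmohseni, Akhbari and Aref [7] found the capacity region of this channel when all receivers can decode all messages; see also [8] and the survey [9]. Their conditions require an interference power at the cognitive receiver of at least the *product* of the two primary signal-to-noise ratios. Lattice alignment is known to relax such requirements in other interference networks [10], [11]. It is therefore natural to ask how far the formula of [7] extends when every coding scheme is allowed.

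In this paper, we retain the conditions of [7] at the primary receivers and vary the two gains into the cognitive receiver. Let $h_{tr}$ be the gain from transmitter $t$ to receiver $r$, let $P_t$ be the powers, and let user 3 be cognitive. For $j=1,2$, put

$$
r_j=\frac{h_{3j}}{h_{33}}>1,\qquad \beta_j=r_j+\sqrt{r_j^2-1},\qquad
\sigma_j=\frac{h_{j3}\sqrt{P_j}+h_{33}\sqrt{P_3}}{h_{jj}\sqrt{P_j}+h_{3j}\sqrt{P_3}}. \tag{1}
$$

For positive gains, fixed power ratios and sufficiently large powers, we prove the following (Theorem 4).

- If $\min\{\sigma_1,\sigma_2\}>1$, the formula of [7] is the capacity region.
- If $\min\{\sigma_1,\sigma_2\}<1$, it is the capacity region if and only if $\sigma_j\notin[1/\beta_j,\beta_j]$ for both $j$.

The answer is not the conjunction of two two-user conditions: a weak primary interferer can destroy a capacity result that a stronger one would preserve. For nonnegative gains, we also give an exact criterion at all powers when $\sigma_2<1$ and $\sigma_1^2<1+h_{23}^2P_2$ (Theorem 3). Finally, we show that the pairwise conditions of [7] suffice with a unit margin, but not with zero margin (Theorem 5).

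The achievability proofs adapt the precoding scheme of [4], [12] and the lattice computation rate of [13]. The main contribution is the coupled converse in Theorem 2(b) and (c). Like the proofs of Costa's corner point conjecture in [14], [15], it exploits the nearly Gaussian statistics of codes that meet an outer bound. We use the entropy continuity method of [15], the I-MMSE relation [16], and the idea of adding a small amount of side information from [17].

Section II describes the model. Section III gives the achievable rates, and Section IV gives the converses and the capacity results. Section V contains examples, and Section VI concludes.

## II. Channel Models and Preliminaries

Logarithms are natural, and $\theta(x)=\frac12\log(1+x)$. The indices $j,k$ always satisfy $\{j,k\}=\{1,2\}$. Receiver $r$ (Rx$r$) observes

$$Y_r=\sum_{t=1}^3h_{tr}X_t+Z_r,\qquad Z_r\sim\mathcal N(0,1),$$

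with noise independent over time. We take $h_{jj},h_{3j},h_{33}>0$, which for nonzero gains only fixes a sign convention.

**Definition 1.** A code of length $n$ carries independent uniform messages $M_1,M_2,M_3$ at rates $R_1,R_2,R_3$. Transmitter $j$ (Tx$j$) knows $M_j$, and Tx3 knows all three messages. Codewords of Tx$t$ have energy at most $nP_t$, and Rx$r$ estimates $M_r$. The capacity region $\mathcal C$ is the closure of the set of rates attainable with vanishing average error probability.

Let $a_j=h_{jj}\sqrt{P_j}$, $b_j=h_{j3}\sqrt{P_j}$ and $d=h_{33}\sqrt{P_3}$. For $\rho$ in the closure of
$$\mathcal Q=\{(\rho_1,\rho_2):\rho_1,\rho_2\ge0,\ \rho_1^2+\rho_2^2<1\},$$
define

$$c=d\sqrt{1-\rho_1^2-\rho_2^2},\qquad N=1+c^2,\qquad t_j=a_j+r_jd\rho_j,\qquad s_j=b_j+d\rho_j .$$

The region $\mathcal C^G$ of [7, Theorem 5] is the union, over these $\rho$, of the nonnegative triples satisfying

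$$R_3\le\theta(c^2),\qquad R_j+R_3\le D_j:=\theta(t_j^2+r_j^2c^2),\quad j=1,2. \tag{2}$$

Negative values of $\rho_j$ add no points. The conditions that we retain from [7] are

$$r_j>1,\qquad t_j^2+r_j^2c^2\le A_{jk}:=\frac{(h_{jk}\sqrt{P_j}+r_kd\rho_j)^2}{1+t_k^2+r_k^2c^2}\quad\text{for } j=1,2,\ \rho\in\mathcal Q. \tag{3}$$

The second condition holds whenever $h_{12}$ and $h_{21}$ are large enough. The first alone gives $\mathcal C\subseteq\mathcal C^G$; see [7] or Appendix B.

**Definition 2.** The channel is *tight* if $\mathcal C=\mathcal C^G$.

For $\rho\in\mathcal Q$, rescale $X_j$ by $1/\sqrt{P_j}$ and define $W$ by
$$X_3=\sqrt{P_3}\Big(\rho_1X_1+\rho_2X_2+\sqrt{1-\rho_1^2-\rho_2^2}\,W\Big).$$
After its $X_k$ term is removed, $Y_j$ becomes $t_jX_j+r_jcW+Z_j$. Also,

$$Y_3=S+V,\qquad S=s_1X_1+s_2X_2,\qquad V=cW+Z_3 .$$

Put

$$\Gamma_j=\frac{t_j^2+(r_j^2-1)c^2}{N},\qquad g_j=\frac{s_j^2}{N},\qquad \lambda_j=\frac{cs_j}{N},\qquad t_j'=t_j-r_jc\lambda_j,\qquad \gamma_j=\lambda_j^2+t_j'^2 .$$

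All three bounds in (2) are active at the corner point

$$R(\rho)=\big(\theta(\Gamma_1),\,\theta(\Gamma_2),\,\theta(c^2)\big).$$

Direct expansion, using $t_j-r_js_j=a_j-r_jb_j$, gives

$$\gamma_j-\Gamma_j=\frac{c^2}{N}\Big[(a_j-r_jb_j)^2-(r_j^2-1)(1+g_j)\Big]. \tag{4}$$

In this notation, [7] imposes two kinds of conditions at Rx3, for every $\rho$. The *pairwise conditions* are $\Gamma_j\le g_j$ for both $j$. The *joint condition* is $A_{jk}\le g_j/(1+g_k)$ for at least one $j$. Together with (3), they force $\max_j s_j^2\ge a_1^2a_2^2$. For fixed $h_{13}$ and $h_{23}$, they therefore fail at large powers.

## III. Achievable Rates for Gaussian Three-User C-IFC

We use three schemes. In the first, Tx3 precodes against both primary signals. In the second, Rx3 decodes one of them and Tx3 precodes against the other. In the third, Rx3 decodes only their sum, and the cognitive codebook is superimposed on that sum. The proof is in Appendix A.

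**Theorem 1.** *Assume (3), and let $\rho\in\mathcal Q$. Then $R(\rho)\in\mathcal C$ under any one of the following conditions:*

- *(A) $\Gamma_j\le\gamma_j$ for both $j$.*
- *(B) $\Gamma_j\le g_j/(1+g_k)$ and $\Gamma_k\le\gamma_k$ for some $j$.*
- *(C) $g_j>0$ and $1+\Gamma_j\le g_j+g_j/(g_1+g_2)$ for both $j$.*

*If every $\rho\in\mathcal Q$ satisfies one of these conditions, the channel is tight.*

## IV. Necessary Conditions and Capacity Results

We first describe the idea. If $\gamma_1<\Gamma_1$, precoding alone leaves Rx1 short of its rate, so Rx3 must decode something that depends on $M_1$. A function of both primary messages would suffice, as in scheme (C). But if Tx2 is weak at Rx3, its codebook looks like Gaussian noise there, and no such alignment is available.

**Theorem 2.** *Let $r_1,r_2>1$, with $h_{12},h_{21},h_{13},h_{23}$ arbitrary. Suppose that $\rho\in\mathcal Q$ satisfies $r_1r_2d^2\rho_1\rho_2<a_1a_2$ and that $R(\rho)\in\mathcal C$. Then:*

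- *(a) $\Gamma_j\le\max\{g_j,\gamma_j\}$ for both $j$.*
- *(b) If $r_k|s_k|<t_k$, then $\Gamma_j\le\max\{\gamma_j,\ g_j/(1+g_k),\ c^2g_j\}$.*
- *(c) If $c<1$, the relation $\gamma_j<\Gamma_j=g_j$ cannot hold for both $j$.*

**Remark 1.** Part (a) treats one primary user at a time and is preparatory. Parts (b) and (c) are the three-user obstructions. If (3) holds, $r_k|s_k|<t_k$ and $c^2g_j<\Gamma_j$, then Theorems 1 and 2 match at such a $\rho$: the corner is achievable exactly when (A) or (B) holds.

The proof needs four lemmas. From here to the end of that proof, signals are vectors of length $n$. They come from a sequence of codes whose rates tend to $R(\rho)$ and whose error probabilities vanish. Write

$$M=(M_1,M_2),\qquad \bar I=I/n,\qquad \bar h=h/n-\tfrac12\log(2\pi e).$$

The relations $\approx$, $\lesssim$ and $\gtrsim$ hold up to $o(1)$. The vectors $Z_0,Z',Z''$ are fresh standard Gaussian vectors, and $\operatorname{mmse}(A|F)=\mathbb E\|A-\mathbb E[A|F]\|^2$.

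We call $K$ *$v$-Gaussian given $F$* if $\mathbb E\|K\|^2/n\approx v$ and $\bar h(K|F)\approx\frac12\log v$. We omit $v$ when its value is not needed.

**Lemma 1.** *After centering the inputs and passing to a subsequence, the matrix of normalized inner products $\mathbb E\langle\cdot,\cdot\rangle/n$ of $(X_1,X_2,W)$ tends to the identity. Moreover, $V$ is Gaussian given $M$, and $t_jX_j+r_jcW+Z_j$ is Gaussian given $M_k$.*

**Lemma 2.** *Let $U=W+\lambda_1X_1+\lambda_2X_2$. There are positive $\epsilon_n\to0$ such that $\hat U=U+\epsilon_nZ_0$ and $\Omega=(M_3,\hat U)$ satisfy*

$$\bar I(M,M_3;\Omega\,|\,Y_3)\approx0. \tag{5}$$

Both lemmas are proved in Appendix B. The vector $U$ is Costa's auxiliary variable [12], and (5) allows us to give it to Rx3 at no cost, whatever the code. By the chain rule, (5) remains true after conditioning on either primary message.

We also use three standard tools.

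**(T1) Continuity of entropy** (cf. [15]). Suppose that, given $F$, the vector $B$ is the sum of some vector and an independent standard Gaussian vector $Z$. Its conditional density $p$ satisfies $\nabla^2(-\log p)\preceq I$, and $\Phi:=-\nabla\log p(B)=\mathbb E[Z|B,F]$. Since $h(A|F)\le-\mathbb E\log p(A)$, Taylor's formula gives

$$h(A|F)-h(B|F)\le\mathbb E\langle\Phi,A-B\rangle+\tfrac12\mathbb E\|A-B\|^2 . \tag{6}$$

If $A$ has the same form, the dimension is $O(n)$, and $\mathbb E\|A-B\|^2=o(n)$, then the two entropies differ by $o(n)$.

**(T2) Gaussian replacement.** If $K$ is $v$-Gaussian given $F$, its conditional relative entropy from $\mathcal N(0,vI)$ is $o(n)$. Being Gaussian is thus preserved by scaling and by adding independent white Gaussian noise. Talagrand's inequality [18] states that $W_2^2(\mu,\mathcal N(0,vI))\le2vD(\mu\|\mathcal N(0,vI))$. It yields a vector $K^G\sim\mathcal N(0,vI)$, independent of $F$, with $\mathbb E\|K-K^G\|^2=o(n)$.

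**(T3) Growth of information.** By [16], the function $f(x)=\bar I(X;\sqrt xX+Z'|F)$ has derivative $\operatorname{mmse}(X|\sqrt xX+Z',F)/(2n)$. If $\operatorname{mmse}(X|F)/n\lesssim1/(1+x_0)$, linear estimation therefore gives, for fixed $x,x'\ge0$,

$$f(x')-f(x)\lesssim\big[\theta(x_0+x')-\theta(x_0+x)\big]^+ .$$

**Lemma 3.** *Suppose that $\tau X_j+V$ is Gaussian given $M_k$. Let $F$ be $M_k$ or a constant. Let $K$ be a function of the messages plus $Z_3$, and suppose that it is $v$-Gaussian given $(M_j,F)$. Then $yX_j+K$ is Gaussian given $F$ whenever $y^2/v\le\tau^2/N$.*

*Proof.* By Lemma 1 and (T2), replace $V$ by a vector $V^G$ independent of $M$. By (T1), $\tau X_j+V^G$ is Gaussian. Scaling and adding noise show that $yX_j+K^G$ is Gaussian given $F$, where $K^G$ is independent of $(M_j,F)$. Now use (T1) to replace $K^G$ by $K$. ∎

**Lemma 4.** *Let $(F,\mathcal J)$ be $(M_1,\{2\})$ or $(\text{constant},\{1,2\})$. Put $Y=\sum_{j\in\mathcal J}s_jX_j+V$ and $g=\sum_{j\in\mathcal J}g_j$. Suppose that $Y+\delta s_jX_j$ is Gaussian given $F$ for each $j\in\mathcal J$ and all sufficiently small $\delta\ge0$. Then*

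$$\bar h(Y|\Omega,F)\gtrsim\theta(g)-\theta(c^2g/N).$$

*Proof.* If $Y'$ is a function of the messages plus $Z_3$, then

$$\bar h(Y'|F)=\bar I(M,M_3;Y'|F)\le\bar I(M,M_3;\Omega|F)+\bar h(Y'|\Omega,F).$$

Since $Y_3-Y$ is a function of $F$, (5) makes this an asymptotic equality for $Y'=Y$. Subtracting the two cases gives

$$\bar h(Y+\delta s_jX_j|\Omega,F)-\bar h(Y|\Omega,F)\gtrsim\theta\Big(\frac{(2\delta+\delta^2)g_j}{1+g}\Big).$$

Apply (6) with $\Phi=\mathbb E[Z_3|Y,\Omega,F]$ and divide by $\delta$. Letting $n\to\infty$ and then $\delta\to0$, we obtain

$$\mathbb E\langle\Phi,s_jX_j\rangle/n\gtrsim g_j/(1+g).$$

Up to a function of $(\Omega,F)$, the vector $Y$ equals $\sum_{j\in\mathcal J}s_jX_j/N+Z_3-c\epsilon_nZ_0$. By integration by parts, the expected inner product of this vector with $\Phi$ is $n$. Since $\mathbb E\langle\Phi,Z_3\rangle=\mathbb E\|\Phi\|^2$,

$$\frac{\mathbb E\|\Phi\|^2}{n}\lesssim1-\frac{g}{N(1+g)}=\frac{1+c^2g/N}{1+g}.$$

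The isoperimetric inequality for entropy [19] and Jensen's inequality give $\bar h(Y|\Omega,F)\ge-\frac12\log(\mathbb E\|\Phi\|^2/n)$, which proves the lemma. ∎

*Proof of Theorem 2.*

**Part (a).** Define

$$\varphi_j(x)=\bar I(M_j;\Omega,\sqrt xX_j+Z'\,|\,M_k).$$

Given $(\Omega,M_k)$, the vector $W$ equals $-\lambda_jX_j-\epsilon_nZ_0$ plus a known vector. By (T1), the term $\epsilon_nZ_0$ can be discarded from any noisy observation. Fano's inequality thus gives

$$\theta(\Gamma_j)\lesssim\bar I(M_j;\Omega,Y_j|M_k)\approx\varphi_j(t_j'^2). \tag{7}$$

Since $s_j-c\lambda_j=s_j/N$, the same argument and (5) give

$$\varphi_j(s_j^2/N^2)\approx\bar I(M_j;Y_3|M_k)\approx\bar h(s_jX_j+V|M_k)-\theta(c^2)\lesssim\theta(g_j). \tag{8}$$

Linear estimation from $\hat U-\lambda_kX_k$ allows $x_0=\lambda_j^2$ in (T3). As $\lambda_j^2+s_j^2/N^2=g_j$ and $\lambda_j^2+t_j'^2=\gamma_j$, part (a) follows.

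**A bound used in (b) and (c).** We remove the conditioning on $M_2$ from (7). Set

$$Y^\circ=s_2X_2+V,\qquad \xi=[t_1'^2-c^2\lambda_1^2]^+,\qquad O=(Y^\circ,\ \sqrt\xi X_1+Z').$$

Given $(\Omega,M_2)$, the pair $O$ is, up to $\epsilon_nZ_0$, a Gaussian observation of $X_1$. Its signal-to-noise ratio is $c^2\lambda_1^2+\xi\ge t_1'^2$. Hence $\theta(\Gamma_1)\lesssim\bar I(M_1;\Omega,O|M_2)$. Moreover,

$$
\begin{aligned}
\bar I(M_1;\Omega,O|M_2)-\bar I(M_1;\Omega,O)
&\overset{(i)}=\bar I(M_2;\Omega,O|M_1)-\bar I(M_2;\Omega,O)\\
&\overset{(ii)}\lesssim\bar I(M_2;Y^\circ|M_1)-\bar I(M_2;Y^\circ)\\
&\overset{(iii)}\le\bar I(M_1;Y^\circ|M_2)=\bar h(V|M_2)-\bar h(V|M)\overset{(iv)}\approx0 .
\end{aligned}
$$

Here (i) and (iii) use the chain rule, (ii) uses (5) and $Y^\circ=Y_3-s_1X_1$, and (iv) uses Lemma 1. Therefore

$$\theta(\Gamma_1)\lesssim\bar I(M_1;\Omega,O). \tag{9}$$

We record two calculations. First,

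$$N\lambda_1^2+\xi=\max\{c^2g_1,\gamma_1\}. \tag{10}$$

Second, the limiting normalized covariance matrix of $(Y^\circ,\ U-\lambda_1X_1)$ is

$$\begin{pmatrix}N(1+g_2)&c(1+g_2)\\c(1+g_2)&1+\lambda_2^2\end{pmatrix},\qquad\text{with determinant }1+g_2 . \tag{11}$$

**Part (b).** Take $j=1$ and $k=2$. Divide $t_2X_2+r_2cW+Z_2$ by $r_2$ and add independent noise of variance $1-r_2^{-2}$. By Lemma 1 and (T2), $(t_2/r_2)X_2+V$ is Gaussian given $M_1$.

Since $|s_2|<t_2/r_2$, Lemma 3 with $K=V$ shows that $Y^\circ+\delta s_2X_2$ is Gaussian given $M_1$ for all small $\delta\ge0$. Lemma 4 gives

$$\bar h(Y^\circ|\Omega,M_1)\gtrsim\tfrac12\log\nu,\qquad \nu=\frac{1+g_2}{1+\lambda_2^2}\ge1 .$$

By (11), the vector $K=Y^\circ-c\nu(\hat U-\lambda_1X_1)$ has normalized second moment tending to $\nu$. It is therefore $\nu$-Gaussian given $(\Omega,M_1)$.

Define $\psi(x)=\bar I(M_1;\Omega,\sqrt xX_1+Z'')$. For every real $y$,

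$$Y^\circ+yX_1=c\nu\hat U+(y-c\nu\lambda_1)X_1+K .$$

Replace $K$ by a Gaussian vector independent of $(\Omega,M_1)$, and apply (T1) conditionally on $\Omega$ and on $(\Omega,M_1)$. The choices $y=s_1$ and $y=0$ give

$$\bar I(M_1;\Omega,Y_3)\approx\psi(x_1),\qquad \bar I(M_1;\Omega,O)\approx\psi(x_2),$$

where $x_1=(s_1-c\nu\lambda_1)^2/\nu$ and $x_2=c^2\nu\lambda_1^2+\xi$.

Linear estimation from $\hat U$ allows $x_0=\lambda_1^2/(1+\lambda_2^2)$ in (T3). Using $s_1-c\nu\lambda_1=s_1/(N(1+\lambda_2^2))$, we find

$$x_0+x_1=\frac{g_1}{1+g_2},\qquad x_0+x_2=N\lambda_1^2+\xi .$$

By (5), and because $Y^\circ$ is Gaussian given $M_1$,

$$\psi(x_1)\approx\bar h(Y_3)-\bar h(Y^\circ|M_1)\lesssim\theta(g_1+g_2)-\theta(g_2)=\theta(x_0+x_1).$$

Now (T3) gives $\psi(x_2)\lesssim\theta(x_0+\max\{x_1,x_2\})$. Combining this with (9) and (10) proves (b).

**Part (c).** Suppose that $\gamma_j<\Gamma_j=g_j$ for both $j$. Then $t_j'^2<s_j^2/N^2$, so (7) forces asymptotic equality in (8). Thus $s_jX_j+V$ is Gaussian given $M_k$, for both $j$.

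Apply Lemma 3 with $\tau=s_j$, constant $F$, and $K=s_kX_k+V$. It shows that $Y_3+\delta s_jX_j$ is Gaussian whenever $(1+\delta)^2\le1+g_k$. Since $g_k=\Gamma_k>0$, Lemma 4 applies. Together with (5), it gives

$$\bar I(M;\Omega)\approx\bar I(M;Y_3)-\bar h(Y_3|\Omega)\lesssim\theta(\lambda_1^2+\lambda_2^2).$$

By (11), the residual variance of $U-\lambda_1X_1$ after linear estimation from $Y^\circ$ is $1/N$. The limiting normalized covariance matrix of $(\hat U,O)$ therefore has determinant $(1+g_2)(1+N\lambda_1^2+\xi)$. The maximum entropy bound yields

$$\bar I(M;O|\Omega)\lesssim\theta(g_2)+\theta(N\lambda_1^2+\xi)-\theta(\lambda_1^2+\lambda_2^2).$$

Add the last two bounds and subtract $\bar I(M_2;\Omega,O|M_1)\ge\bar I(M_2;Y^\circ|M_1)\approx\theta(g_2)$. The result is

$$\bar I(M_1;\Omega,O)\lesssim\theta(N\lambda_1^2+\xi).$$

By (9) and (10), $g_1=\Gamma_1\le\max\{c^2g_1,\gamma_1\}$. This is impossible when $c<1$. ∎

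We now pass from single corner points to the whole region. Consider the condition

$$(a_j-r_jb_j)^2\ge(r_j^2-1)\big(1+(b_j+d)^2\big). \tag{12}$$

For $b_j\ge0$, this is the "primary decodes cognitive" condition of [4] for users $j$ and 3. In terms of (1), it reads

$$(a_j+r_jd)^2(\sigma_j-\beta_j)(\sigma_j-1/\beta_j)\ge r_j^2-1. \tag{13}$$

**Theorem 3.** *Assume (3) and $h_{13},h_{23}\ge0$.*

*(i) Suppose that $\sigma_k<1$ and $\sigma_j^2<1+b_k^2$ for some ordering $j,k$. Then the channel is tight if and only if (12) holds for both primary users.*

*(ii) Let $N_0=\max_j2(r_j+1)/(r_j-1)$. The channel is tight if, for both $j$,*

$$\min\big\{b_j^2-a_j^2,\ (b_j+d)^2-(a_j+r_jd)^2\big\}\ge r_j^2N_0 . \tag{14}$$

*Proof.*

**Achievability.** For (i), note that $g_j\le(b_j+d)^2$. By (4) and (12), condition (A) holds at every $\rho\in\mathcal Q$.

For (ii), the function $s_j^2-t_j^2$ is concave in $\rho_j$. Hence (14) gives $s_j^2-t_j^2\ge r_j^2N_0$ throughout $\mathcal Q$. There are two cases.

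- If $N\le N_0$, then $s_j^2-t_j^2\ge1+r_j^2c^2$. This is the inequality $g_j\ge\Gamma_j+1$, so (C) holds.
- If $N>N_0$, then $s_j\ge t_j$ and $s_j^{-2}+N^{-1}\le(r_j-1)/(r_j+1)$. Therefore
$$(r_js_j-t_j)^2\ge(r_j-1)^2s_j^2\ge(r_j^2-1)(1+g_j),$$
and (A) holds by (4).

Theorem 1 now gives tightness in both parts.

**Converse for (i).** Take $j=1$ and $k=2$, and suppose that the channel is tight. Theorem 2 applies at all points of $\mathcal Q$ on the coordinate axes.

First let $\rho=(0,\rho_2)$ with $\rho_2\uparrow1$. Then $g_2/\Gamma_2\to\sigma_2^2<1$, so Theorem 2(a) forces $\Gamma_2\le\gamma_2$ near the limit. Dividing (4) by $c^2$ and taking the limit gives (12) for user 2. By (13), $\sigma_2<1/\beta_2<1/r_2$. Thus $r_2b_2<a_2$, and $r_2|s_2|<t_2$ for every $\rho$.

Next let $\rho=(\rho_1,0)$ with $\rho_1\uparrow1$. Then

$$\frac{g_1}{(1+g_2)\Gamma_1}\to\frac{\sigma_1^2}{1+b_2^2}<1,\qquad \frac{c^2g_1}{\Gamma_1}\to0 .$$

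Theorem 2(b) forces $\Gamma_1\le\gamma_1$ near the limit, and (4) gives (12) for user 1. ∎

**Theorem 4.** *Fix positive gains $h_{jj},h_{3j},h_{j3},h_{33}$ with $r_1,r_2>1$. Let $P_t=Pp_t$ with fixed $p_t>0$, and for each $P$ choose $h_{12},h_{21}$ so that (3) holds. Suppose that $\min\{\sigma_1,\sigma_2\}\ne1$. Then, for all sufficiently large $P$, the channel is tight if and only if*

$$\min\{\sigma_1,\sigma_2\}>1\qquad\text{or}\qquad \sigma_j\notin[1/\beta_j,\beta_j]\ \text{ for both }j .$$

*Proof.* The numbers $\sigma_j$, $\beta_j$ and $N_0$ do not depend on $P$. If both $\sigma_j$ exceed 1, then $b_j>a_j$, and the left side of (14) is a positive multiple of $P$. Theorem 3(ii) then applies for large $P$.

Otherwise $\sigma_k<1$ for some $k$. Since $b_k\to\infty$, Theorem 3(i) applies for large $P$. Condition (13) holds for all large $P$ if $\sigma_j\notin[1/\beta_j,\beta_j]$, and it holds for no $P$ otherwise. ∎

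**Table I.** Tightness at large powers, under the assumptions of Theorem 4.

| | $\sigma_2<1/\beta_2$ | $1/\beta_2\le\sigma_2<1$ | $1<\sigma_2\le\beta_2$ | $\sigma_2>\beta_2$ |
|---|---|---|---|---|
| $\sigma_1<1/\beta_1$ | yes | no | **no** | yes |
| $1/\beta_1\le\sigma_1<1$ | no | no | no | no |
| $1<\sigma_1\le\beta_1$ | **no** | no | yes | yes |
| $\sigma_1>\beta_1$ | yes | no | yes | yes |

**Remark 2.** In the two bold entries, the achievability calculations for Theorem 3 give $\Gamma_j\le\max\{g_j,\gamma_j\}$ for both $j$ and all $\rho$. By [5], deleting either primary pair then leaves a two-user channel that attains its strong interference outer bound. The failure is caused by the presence of both primary users. The negative entries of the table hold for all $h_{12},h_{21}$, because Theorem 2 does not restrict these gains.

## V. Examples for Gaussian Three-User C-IFC

The joint condition is the only condition of [7] that involves $h_{13}$ and $h_{23}$ together. We first examine whether it can be removed.

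**Theorem 5.** *Under (3), the channel is tight if $\Gamma_j+1\le g_j$ for both $j$ and all $\rho\in\mathcal Q$. The margin 1 cannot be replaced by 0. Specifically, let*

$$h_{11}=h_{22}=h_{33}=1,\qquad h_{31}=h_{32}=h_{13}=h_{23}=h>1,\qquad P_1=P_2=P_3=P,$$

*with $0<P<\min\{1,1/(h-1)\}$. Then both pairwise conditions hold for every $\rho$, but the channel is not tight for any $h_{12},h_{21}$.*

*Proof.* The first statement follows from condition (C). In the example, direct calculation gives

$$N(g_j-\Gamma_j)=(h^2-1)P\rho_k^2\ge0 .$$

At $\rho=(0,0)$, we have $c^2=P<1$ and $g_j=\Gamma_j=h^2P/(1+P)$. By (4), $\gamma_j<\Gamma_j$ is equivalent to $(h^2-1)P<1+g_j$, that is, to $hP<1+P$. This holds by assumption. Theorem 2(c) shows that $R(0,0)\notin\mathcal C$. ∎

Next, consider the numerical example of [7]. It has $P_1=P_3=3$, $P_2=6$, unit direct gains, $h_{31}=h_{32}=\sqrt{1.5}$, $h_{12}=7$ and $h_{21}=5$, and it satisfies (3). The gains used there are $(h_{13},h_{23})=(3,15)$.

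**Example 1.** The capacity region is the same for all $h_{13}\ge1.7$ and $h_{23}\ge1.4$. Indeed,

$$s_1^2\ge8.67+10.2\rho_1\ge8.5+7.35\rho_1\ge1+t_1^2+r_1^2c^2,$$

$$s_2^2\ge11.76+11.8\rho_2\ge11.5+10.4\rho_2\ge1+t_2^2+r_2^2c^2,$$

so Theorem 5 applies. At $(1.7,1.4)$, the scheme of [7] does not reach the corner with $\rho_1=\rho_2=1/\sqrt2$. There Rx3 would have to decode a sum rate of about $\frac12\log190$, while its mutual information is about $\frac12\log40$.

**Example 2.** Take $(h_{13},h_{23})=(1.3,0.2)$. Users 1 and 3 satisfy the strong interference conditions of [3]. Users 2 and 3 satisfy (12), whose two sides are about $3.42$ and $2.97$. Hence both two-user subchannels attain their outer bounds.

However, $\sigma_2<1$ and $\sigma_1^2<1.07<1.24=1+b_2^2$, while (12) fails for user 1. By Theorem 3(i), the three-user channel is not tight.

## VI. Conclusion

We studied the range of validity of the Gaussian capacity formula of [7], keeping its conditions at the primary receivers and taking $r_1,r_2>1$. For positive gains, fixed power ratios and large powers, this range is given by Theorem 4, apart from the case $\min\{\sigma_1,\sigma_2\}=1$. It includes fixed gains into the cognitive receiver, and it excludes some channels whose two-user subchannels are both tight. At finite powers, our criterion is exact on the class in Theorem 3(i), and a gap remains outside that class. We have not determined the capacity region of the channels that are not tight.

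## Appendix A: Proof of Theorem 1

Take rates slightly below the target point. Call a tuple *typical* if its normalized Gram matrix is close to the covariance obtained from independent standard Gaussian $X_1,X_2,W$. An independent Gaussian codeword is typical with a given tuple with probability at most $e^{-n(I-\epsilon)}$. Here $I$ is the corresponding Gaussian mutual information, and $\epsilon>0$ can be made arbitrarily small. The same bound holds for a codeword uniform in a ball of the same power.

To meet the power constraints, reduce all powers slightly and replace any violating codeword by zero. All rate thresholds below are continuous under this reduction.

In every scheme, Rx$j$ first decodes $m_k$, treating the remaining signals as noise. This succeeds because $R_k<D_k\le\theta(A_{kj})$, by (3).

### Conditions (A) and (B)

**Codebook generation.** Use Gaussian codebooks $x_j(m_j)$. Under (A), set $\mathcal J=\{1,2\}$. Under (B), say with $j=1$, set $\mathcal J=\{2\}$. Let $U=W+\sum_{j\in\mathcal J}\lambda_jX_j$. For each $m_3$, generate a bin of Gaussian $U$-codewords at a rate slightly above $I(U;X_1,X_2)$. Under (B), generate all bins afresh for each $m_1$.

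**Encoding.** Tx3 selects the first $u$ in its bin that is typical with $(x_1,x_2)$, and uses $w=u-\sum_{j\in\mathcal J}\lambda_jx_j$.

**Decoding at Rx3.** Under (B), Rx3 first decodes and subtracts $x_1$, which requires $R_1<\theta(g_1/(1+g_2))$. In both cases it then decodes $u$. By Costa's calculation [12], this succeeds for $R_3<\theta(c^2)$.

**Decoding at Rx$j$.** Knowing $m_k$, Rx$j$ looks for a unique $m_j$ such that $(x_j(m_j),u,x_k,y_j)$ is typical for some $u$ in the relevant codebook. A wrong $m_j$ can occur in two ways.

1. It occurs with a codeword $u$ that was not selected. Deleting that codeword does not change the encoder's choice, so the union bound may treat it as independent of the transmitted signals. The exponent is
$$I(X_j;X_k,Y_j)+I(U;X_1,X_2,Y_j)=D_j+I(U;X_1,X_2).$$
Hence $R_j+R_3<D_j$ suffices.
2. It occurs with the selected codeword, which is possible only for $j\in\mathcal J$. The exponent is $I(X_j;U,X_k,Y_j)=\theta(\gamma_j)$. Hence $R_j<\theta(\gamma_j)$ suffices.

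These requirements hold under the stated conditions.

### Condition (C)

Put $g=g_1+g_2$ and $\mu=Ng/(1+g)$. Condition (C) says that $\theta(\Gamma_j)\le\frac12\log(s_j^2/\mu)$. We use lattice averaging in the manner of [20].

**Codebook generation.** By Siegel's mean value theorem [21], there is a random lattice $\Lambda$ of covolume $v=(2\pi e(\mu+2\epsilon))^{n/2}$ whose expected number of nonzero points in any measurable set $\mathcal A$ is $\operatorname{vol}(\mathcal A)/v$. Let $\mathcal B$ be the ball of radius $\sqrt n$. Choose independent uniform points $x_1^0,x_2^0\in\mathcal B$, and put

$$\mathcal L_j=\{x\in\mathcal B:s_j(x-x_j^0)\in\Lambda\},\qquad L_j=|s_j|^n\operatorname{vol}(\mathcal B)/v .$$

Draw the codewords of Tx$j$ independently and uniformly from $\mathcal L_j$. For each possible value of $S=s_1x_1+s_2x_2$ and each $m_3$, draw an independent Gaussian codeword $w(S,m_3)$.

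Given $\Lambda$ and its coset, $x_j^0$ is uniform on $\mathcal L_j$. Hence the two transmitted primary codewords are independent, uniform on $\mathcal B$, and independent of $\Lambda$. Integration over a fundamental cell gives $\mathbb E[1/|\mathcal L_j|]\le1/L_j$. Thus $|\mathcal L_j|\ge e^{-n\epsilon}L_j$ with probability tending to one.

Since $L_j^{2/n}\to s_j^2/(\mu+2\epsilon)$, for small $\epsilon$ the transmitted codeword is, with high probability, not repeated in its codebook. Now let $\mathcal A\subseteq\mathcal B$ be determined by the transmitted vectors and the noises. By Siegel's theorem, the probability that the size bound holds and a given competing codeword lies in $\mathcal A\setminus\{x_j\}$ is at most

$$\frac{e^{n\epsilon}}{L_j}\cdot\frac{|s_j|^n\operatorname{vol}(\mathcal A)}{v}=e^{n\epsilon}\,\frac{\operatorname{vol}(\mathcal A)}{\operatorname{vol}(\mathcal B)} .$$

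The usual random coding union bounds therefore apply.

**Decoding at Rx3.** With high probability, $S$ is within distance $\sqrt{n(\mu+\epsilon)}$ of $gY_3/(1+g)$. By Siegel's theorem, the expected number of other points of the known coset $\Lambda+s_1x_1^0+s_2x_2^0$ in that ball tends to zero. Rx3 thus recovers $S$ and subtracts it. It then decodes $m_3$ if $R_3<\theta(c^2)$.

**Decoding at Rx$j$.** Given $x_k$, a different $x_j$ gives a different $S$, and hence an independent $w$. Joint decoding of $(m_j,m_3)$ therefore identifies $m_j$ if $R_j+R_3<D_j$.

### The whole region

The point $(D_1,D_2,0)$ is achievable with Gaussian primary codebooks and an independent Gaussian $w(m_1,m_2)$ for each message pair. Every point of (2) is dominated by a convex combination of this point and $R(\rho)$. Time sharing and closure give $\mathcal C^G\subseteq\mathcal C$. ∎

## Appendix B: Proofs of Lemma 1 and Lemma 2

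*Proof of Lemma 1.* Centering the inputs changes no mutual information and increases no average power. The independent inputs $X_1,X_2$ are then orthogonal. Normalize each input by its power constraint. Along a subsequence, let the average powers tend to $p_t\le1$, and let the normalized inner product of $X_j$ and $X_3$ tend to $\sqrt{p_j}\,u_j$, where $u_j=0$ if $p_j=0$.

Since $r_j>1$, we have $I(M_3;Y_3|M)\le I(M_3;Y_j|M)$. Fano's inequality and the maximum entropy bound give

$$
\begin{aligned}
R_3&\lesssim\bar I(M_3;Y_3|M)\lesssim\theta\big(d^2(p_3-u_1^2-u_2^2)\big),\\
R_j+R_3&\lesssim\bar I(M_j,M_3;Y_j|M_k)\lesssim\theta\big(a_j^2p_j+2a_jr_jd\sqrt{p_j}\,u_j+r_j^2d^2(p_3-u_k^2)\big).
\end{aligned}\tag{15}
$$

The right sides are at most the bounds in (2) evaluated at $(|u_1|,|u_2|)$. This proves $\mathcal C\subseteq\mathcal C^G$.

Now let the rates tend to $R(\rho)$, and put $\delta_j=|u_j|-\rho_j$. The same comparison gives

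$$\sum_j(2\rho_j\delta_j+\delta_j^2)\le0,\qquad a_j\delta_j\ge r_jd\rho_k\delta_k\quad(j=1,2).$$

Since $r_1r_2d^2\rho_1\rho_2<a_1a_2$, the last two inequalities imply $\delta_1,\delta_2\ge0$. The first then forces $\delta_1=\delta_2=0$.

Returning to (15), we obtain $p_3=1$, then $p_j=1$ and $u_j=\rho_j$. This is the covariance statement. Every inequality in (15) is now an asymptotic equality, which gives the entropy statements. ∎

*Proof of Lemma 2.* Write $Y=Y_3$ and $Z=Z_3$. Fix $\eta\in(0,1)$, and let

$$\delta=\eta^3,\qquad\tilde Y=Y+\sqrt\delta Z',\qquad Q_x=\sqrt xS+Z''.$$

Define $m(x)=\operatorname{mmse}(S|Y,M_3,Q_x)/n$ and $\tilde m(x)=\operatorname{mmse}(S|\tilde Y,Q_x)/n$. Adding $\tilde Y$ to the first conditioning does not change the estimate.

**Step 1: choice of side information.** By the I-MMSE relation,

$$\frac12\int_0^\eta(\tilde m-m)\,dx=\bar I(Q_\eta;Y,M_3|\tilde Y)\le\bar I(M,M_3;Y|\tilde Y)+\frac{H(M_3|Y)}n\lesssim\frac\delta2 .$$

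The last step uses Fano's inequality and $\bar I(M,M_3;Y|\tilde Y)=\bar h(Y)-\bar h(\tilde Y)+\theta(\delta)\le\theta(\delta)$.

Choose $x=x_n\le\eta$ such that $\tilde m-m\lesssim\eta^2$, and write $Q=Q_x$. Let $\Delta$ and $\tilde\Delta$ be the errors of the two estimates of $S$. By orthogonality,

$$\mathbb E\|\Delta-\tilde\Delta\|^2/n=\tilde m-m\lesssim\eta^2. \tag{16}$$

**Step 2: two orthogonality relations.** Let $\kappa=\delta/(N+\delta)$ and $v=N\kappa$, and put

$$\Xi=V-(1-\kappa)(V+\sqrt\delta Z')=v\big(V/N-Z'/\sqrt\delta\big).$$

Then $\mathbb E\|\Xi\|^2/n\approx v$. By Lemma 1,

$$\bar h(\Xi|M,\tilde Y)=\bar h(V|M)+\tfrac12\log\delta-\bar h(V+\sqrt\delta Z'|M)\gtrsim\tfrac12\log v. \tag{17}$$

The maximum entropy bound therefore forces $\mathbb E\|\mathbb E[\Xi|M,\tilde Y]\|^2=o(n)$.

The error $\tilde\Delta$ is a function of $(M,\tilde Y,Z'')$. Also, $Z-Z'/\sqrt\delta$ is independent of $(M,\tilde Y,Z'')$. With $J=V/N-Z=\Xi/v-(Z-Z'/\sqrt\delta)$, it follows that

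$$\mathbb E\langle\Xi,\tilde\Delta\rangle=o(n),\qquad \mathbb E\langle J,\tilde\Delta\rangle=o(n). \tag{18}$$

**Step 3: comparison of two information increments.** We have $Y=(1-\kappa)\tilde Y+\kappa S+\Xi$. Hence $Y$ can be estimated from $(\tilde Y,Q)$ with error $\Xi+\kappa\tilde\Delta$. By (17) and (18),

$$\bar I(M;Y|Q)-\bar I(M;\tilde Y|Q)=\bar I(M;Y|\tilde Y,Q)\lesssim\theta(\kappa^2\tilde m/v)\le\frac{\delta\tilde m}{2N^2}.$$

Conditioning on $M_3$ increases the first term on the left by at most $H(M_3|Y)/n=o(1)$. It cannot decrease the second term, because $M_3$ is independent of $(M,Q)$. On the other hand, the I-MMSE relation gives

$$\bar I(M;Y|M_3,Q)-\bar I(M;\tilde Y|M_3,Q)\ge\frac{\delta}{2(1+\delta)}\cdot\frac{\operatorname{mmse}(S+cW|Y,M_3,Q)}{n}.$$

Consequently,

$$\operatorname{mmse}(S+cW|Y,M_3,Q)/n\lesssim(1+\delta)\tilde m/N^2. \tag{19}$$

**Step 4: estimation of $U$.** Since $S+cW=S/N+cU$ and $cU=c^2Y/N+J$, the left side of (19) equals

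$$\frac m{N^2}+\frac{c^2}{n}\operatorname{mmse}(U|Y,M_3,Q)+\frac{2}{nN}\mathbb E\langle\Delta,J\rangle .$$

As $\mathbb E\|J\|^2/n\approx c^2/N\le1$, (16) and (18) give $|\mathbb E\langle\Delta,J\rangle|/n\lesssim\eta$. Therefore

$$c^2\operatorname{mmse}(U|Y,M_3,Q)/n\lesssim\eta^3(s_1^2+s_2^2)+\eta^2+2\eta .$$

For every fixed $\epsilon>0$, introducing $Q$ by the chain rule gives

$$\bar I(M;U+\epsilon Z_0|Y,M_3)\lesssim\frac{\eta(s_1^2+s_2^2)}2+\frac{\operatorname{mmse}(U|Y,M_3,Q)}{2n\epsilon^2}.$$

The left side does not depend on $\eta$. Letting $\eta\to0$ shows that it tends to zero as $n\to\infty$. A diagonal argument supplies a sequence $\epsilon_n\to0$ with the same property. Adding $H(M_3|Y)/n=o(1)$ proves (5). ∎
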